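# The Price of Long Range Edges: Size versus Integrality Gap for Lifted Disjoint Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how tight a relaxation of the lifted disjoint paths problem can be for its size. Consider $n$ detections, edges that span at most $\Delta$ frames, and attractive (nonpositive) costs. For every $r\ge1$ we give a linear relaxation of size $O(n^{r+2})$ with integrality gap at most $4\Delta\lceil\Delta/r\rceil$. Our main result is that this is optimal up to a factor $O(\log\Delta)$. For all large $\Delta$ and all $r$, there are arbitrarily large graphs on which every cost-independent linear or semidefinite relaxation of size $n^r$ has gap $\Omega(\Delta\lceil\Delta/r\rceil/\log\Delta)$. No complexity assumption is used. If costs of both signs are allowed and $r$ is at most a small constant times $\Delta$, no finite ratio is possible. Both lower bounds remain valid when the exponentially many inequalities of Hornakova et al. (2020) are added for free. We also show that these inequalities are NP-hard to separate at fractional points, although a polynomial-size linear program implies all of them.

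## 1. Introduction

In multiple object tracking (MOT), trajectories are often computed as disjoint paths in a graph of detections. Hornakova, Henschel, Rosenhahn and Swoboda (2020) added *lifted edges* to this model. The cost of a lifted edge is paid whenever its two ends lie on one trajectory. They proved that the resulting lifted disjoint paths problem is NP-hard, even with negative lifted costs only, and derived a sequence of increasingly tight linear relaxations. In their experiments, identities are preserved better as the maximal time gap of the edges grows. They propose their polyhedral results as a starting point for solvers that handle still longer gaps.

We ask how far this program can go. Given a time gap $\Delta$ and a budget of $n^r$ constraints, how tight can a relaxation be?

Our answer has three parts. First, the known relaxation has an integrality gap linear in $n$ already for $\Delta=2$. We give a relaxation of size $O(n^{r+2})$ whose gap for attractive costs is at most $4\Delta\lceil\Delta/r\rceil$, see Section 4. Second, the known inequalities are NP-hard to separate at fractional points, but they follow from a linear program of size $O(n^6)$, see Section 5. Third, no linear or semidefinite relaxation of size $n^r$ improves on our worst-case gap by more than a factor $O(\log\Delta)$, see Section 6. This is the main result.

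For attractive costs and a fixed polynomial budget, the worst-case loss is therefore essentially quadratic in the time gap. Raising the exponent $r$ reduces it only in proportion to $r$. Once $r$ reaches $\Delta$, an almost linear loss remains that no polynomial budget removes.

The lower bounds concern relaxations that may depend on the graph in any way, but not on the costs. They are asymptotic worst-case statements with poor constants. They do not cover branching, and they are compatible with good performance on benchmarks.

## 2. Related Work

**Lifted edges.** Hornakova et al. (2020) show by examples that their lifted inequalities are strictly stronger than the basic ones, and they separate them at integer points. Hornakova et al. (2021) give a scalable solver based on Lagrange decomposition. For lifted multicuts, see the polyhedral studies of Andres et al. (2023) and Naumann et al. (2024).

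**Size of relaxations.** Lower bounds on extended formulations go back to Yannakakis (1991) and were extended to approximation by Braun et al. (2015). For constraint satisfaction problems (CSPs), strong bounds are due to Lee et al. (2015), Kothari et al. (2017) and Kothari and Lin (2026). Pelleriti and Pokutta (2026) recently derived a bound on positive semidefinite rank from bounded independence. They use it, for instance, to rule out every constant factor for stable sets in bounded-degree graphs. Their bound is our analytic tool. We also take from them the use of a translated linear code to index the instances.

**Hardness of approximation.** Dinur and Manurangsi (2018) prove, under the exponential time hypothesis, that binary CSPs with $k$ variables are hard to approximate within $k^{1-o(1)}$. Hazan et al. (2006) and Lee et al. (2025) reduce CSPs to set packing with gadgets in which different labels of a variable conflict. Trevisan (2001) reduces degrees by copying variables and sampling constraints. Forced crossings in planar grids are a classical source of gaps for disjoint paths (Garg et al., 1997). Our construction draws on these gadget, sampling and crossing ideas.

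**Contribution relative to existing bounds.** To our knowledge, no bound on the gap of general relaxations of lifted disjoint paths has been published. Set packing gadgets cannot be used directly, because a track can change its route at any shared node. We replace them by a planar gadget of small depth in which conflicts survive all rerouting. We then combine it with a dense CSP so that the two gaps multiply. This gives the dependence on both $\Delta$ and $r$ up to one logarithm.

## 3. Problem Formulation

All proofs are in the Appendix. Logarithms are binary.

**Tracking graphs.** A *tracking graph* has $n$ detections, partitioned into frames $V_1,V_2,\dots$, together with a source $s$ and a sink $t$. Its base graph $G=(V,E)$ contains the edges $sv$ and $vt$ for every detection $v$. Every other base edge leads from a detection to a detection in a later frame. We write $v\leadsto w$ if $w$ is reachable from $v$ in $G$, including the case $v=w$.

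A lifted edge $vw\in E'$ joins distinct detections with $v\leadsto w$. The *time gap* is at most $\Delta$ if every base or lifted edge between detections advances by at most $\Delta$ frames.

**Optimization problem.** A *track* is an $st$-path in $G$. A *solution* is a set of tracks without common detections. It is encoded by a 0/1 vector $(x,y,y')$, where $x$ and $y$ mark the detections and base edges used, and $y'_{vw}=1$ exactly if $v$ and $w$ lie on one track. The problem is to minimize a linear cost of this vector. We call the negative of the cost the *reward*. Costs are *attractive* if all their coefficients are nonpositive.

**Relaxations.** A *relaxation* is a convex set $Q$ containing all solution vectors. It is *linear of size $\sigma$* if it is the projection of a polyhedron given by at most $\sigma$ inequalities. It is *semidefinite of size $\sigma$* if it is the projection of a set given by a linear matrix inequality of order at most $\sigma$. Equations are free. A linear relaxation is also a semidefinite one of the same size.

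The *gap* of $Q$ is the least $\gamma\ge1$ such that, for all attractive costs, the supremum of the reward over $Q$ is at most $\gamma$ times the best reward of a solution.

## 4. Constraints

**Known inequalities.** Let $P$ be a path of detections that may use base and lifted edges. Let $P_V$ be its node set and $P_{E'}$ its set of lifted edges. With $y_{ij}=0$ for $ij\notin E$, put
$$o_P(i)=\sum_{k\notin P_V}y_{ik},\qquad o^w_P(i)=\sum_{k\notin P_V,\ k\leadsto w}y_{ik},\qquad \Lambda(P)=\sum_{ij\in P_{E'}}(y'_{ij}-y_{ij}).$$
Under flow conservation, the lifted path inequalities and lifted path-induced cut inequalities of Hornakova et al. (2020) for $vw\in E'$ read
$$y'_{vw}\ge x_v-\sum_{i\in P_V\setminus w}o_P(i)+\Lambda(P)\qquad\text{for $vw$-paths }P,\tag{1}$$
$$y'_{vw}\le\sum_{i\in P_V}o^w_P(i)-\Lambda(P)\qquad\text{for $vu$-paths $P$ with }u\leadsto w,\ u\ne w,\tag{2}$$
$$y'_{vw}\le\sum_{i\in P_V\setminus u}o^w_P(i)-\Lambda(P)+y'_{uw}\qquad\text{for $vu$-paths $P$ with }uw\in E'.\tag{3}$$
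Their single node cut, path and path-induced cut inequalities are special cases.

Let $Q_0$ be their full relaxation. It consists of the bounds $[0,1]$, flow conservation, (1)–(3), the lifted flow inequalities $\sum_{w\in V_j:\,vw\in E'}y'_{vw}\le x_v$, and the time reversals of all these.

**Proposition 1.** *For every odd $n\ge3$ there is a tracking graph with three frames on which $Q_0$ has gap at least $(n-1)/2$.*

**Block flow constraints.** Divide the frames into consecutive *blocks* of $r$ frames. For a block $B$ and a path $p$ in $G[B]$ with at least one node, let $G_p$ be the union of all tracks that meet $B$ exactly in $p$. Every track of $G_p$ meets $B$ exactly in $p$.

Introduce a nonnegative $st$-flow $f^p$ in $G_p$, and write $f^p(w)$ for its throughput at $w$. A detection $v$ *owns* $x_v$, $y_{sv}$ and the variables of all base and lifted edges leaving $v$. For each block $B$, with $p$ ranging over its paths, we require
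$$\sum_p f^p(w)\le1\qquad\text{for every detection }w.\tag{4}$$
The variables owned by $v\in B$ are defined by
$$x_v=\sum_pf^p(v),\qquad y_e=\sum_pf^p_e,\qquad y'_{vw}=\sum_{p\ni v}f^p(w).\tag{5}$$
For $r=1$, the flows resemble the outflow subproblems of Hornakova et al. (2021). Constraint (4) makes them compete for later detections.

**Theorem 1.** *For every integer $r\ge1$, every tracking graph with time gap at most $\Delta$ has a linear relaxation of size $3n^{r+2}$ whose gap for attractive costs is at most $4\Delta\lceil\Delta/r\rceil$.*

## 5. Separation

The known separation routines for integer points cannot be extended to all fractional points unless P = NP.

**Proposition 2.** *Deciding whether a rational point violates a constraint of $Q_0$ is NP-complete, even with a single lifted edge.*

**Pattern flows.** A stronger relaxation avoids separation altogether. A *pattern* $\pi$ prescribes, for each of at most four detections, whether a track contains it. Let $G_\pi$ be the union of the tracks that obey $\pi$. If $\pi$ requires $u$, no edge of $G_\pi$ jumps over the frame of $u$ or meets another node of that frame. Hence every track of $G_\pi$ obeys $\pi$.

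Introduce a nonnegative $st$-flow $y^\pi$ in each $G_\pi$, subject to the following constraints.

- If $\pi_0,\pi_1$ are the two extensions of $\pi$ to one further detection, then $y^\pi=y^{\pi_0}+y^{\pi_1}$.
- The flow of the empty pattern is $y$, and its throughputs are $x$.
- The flow of the pattern "contains $v$ and $w$" has value $y'_{vw}$, for $vw\in E'$.

Add the bounds $[0,1]$ and the lifted flow inequalities in both directions. Call the projection $Q_1$.

**Proposition 3.** *$Q_1$ is a linear relaxation of size $O(n^6)$, and $Q_1\subseteq Q_0$.*

## 6. Complexity

The following statements hold for absolute constants $\varepsilon>0$ and $\Delta_0$. Their graphs have at most $\Delta$ frames, and base edges between detections join consecutive frames only.

**Theorem 2.** *For all integers $\Delta\ge\Delta_0$ and $r\ge1$, there are tracking graphs with time gap at most $\Delta$ and arbitrarily large $n$ on which every semidefinite relaxation of size $n^r$ has gap at least*
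$$\varepsilon\,\frac{\Delta\,\lceil\Delta/r\rceil}{\log\Delta}.$$
*This gap occurs for lifted costs in $\{0,-1\}$, with all other costs zero.*

Since $n$ is unbounded for fixed $\Delta$ and $r$, multiplying the budget by a function of these two parameters does not help. By Theorems 1 and 2, for every $r\ge3$ the best worst-case gap at size $O(n^r)$ is $\Delta\lceil\Delta/r\rceil$ up to a factor $O(\log\Delta)$.

The next theorem explains why we measure the gap on attractive costs.

**Theorem 3.** *Let $\Delta\ge\Delta_0$ and $1\le r\le\varepsilon\Delta$. On the graphs of Theorem 2, for every semidefinite relaxation $Q$ of size $n^r$ there are costs of both signs for which the optimal solution has cost $0$, while $Q$ contains a point of negative cost.*

**Corollary 1.** *After decreasing $\varepsilon$, Theorems 2 and 3 also hold for all relaxations $Q\cap Q_0$ with $Q$ semidefinite of size $n^r$.*

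**Idea of the construction.** A rewarded track chooses $L=\Theta(\Delta)$ labels, crosses two planar *switches*, and chooses $L$ more labels. Lifted edges test all $L^2$ pairs of an early and a late label. A real track passes only $O(rL)$ of these tests.

A switch carries $d=\Theta(\Delta/\log\Delta)$ tracks, but only if they agree on a label for that switch. A real solution has on average only $O(1)$ rewarded tracks per switch. A small relaxation can certify neither restriction, and the two losses multiply.

## 7. Conclusion

For attractive costs, we have determined the tradeoff between size and worst-case gap of cost-independent relaxations up to a factor $O(\log\Delta)$. Linear flow constraints attain it, and semidefinite constraints can gain at most this factor. The logarithm comes from the depth of the switch. We do not know whether it can be removed. Substantially better guarantees must use structure of real tracking data, or methods outside this model.

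## Appendix

### A.1 Proofs for Section 4

**Proof of Proposition 1.** Let $n=2k+1$. Take frames $\{v_1,\dots,v_k\}$, $\{b\}$ and $\{w_1,\dots,w_k\}$, base edges $v_ib$ and $bw_j$, and all lifted edges $v_iw_j$ with cost $-1$. All other costs are zero. Only the track through $b$ can earn a reward, so the optimum is $1$.

Set all $x$ to $1$, and set $y_{v_ib}=y_{bw_j}=y'_{v_iw_j}=1/k$. Complete the flow on the edges at $s$ and $t$. The lifted flow inequalities hold.

For $P=(v_i,b,w_j)$, the right side of (1) is $2/k-1\le1/k$. For $P=(v_i)$ and $P=(v_i,b)$, the right side of (2) is $1/k$. All other instances of (1)–(3) are identities, and the point is symmetric under time reversal. It therefore lies in $Q_0$, and its reward is $k$. ∎

**Proof of Theorem 1.** We may assume $r\le\Delta$, since otherwise we use blocks of $\Delta$ frames. A solution satisfies (4) and (5): for each block, send one unit along every track that meets it. There are at most $n^r$ paths $p$, at most $2n^2$ base edges, and at most $n^2$ inequalities (4) for nonempty blocks. This gives the size bound.

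Fix attractive costs, a feasible point and a block $B$. Decompose the flows of $B$ into tracks $P$ with weights $\lambda_P$. By (4), every detection carries weight at most $1$. Let $a(P)$ be the reward of $P$ on the variables owned by detections of $B$. By (5), the reward of the point on these variables is $\sum_P\lambda_Pa(P)$.

The *window* of $B$ consists of $B$ and the next $\Delta$ frames. Shorten each $P$ to its detections in the window, and reconnect it to $s$ and $t$. The shortened track has at most $r+\Delta$ detections. It keeps all active variables owned by $B$, so its reward is at least $a(P)$.

Select disjoint shortened tracks greedily, in order of decreasing $a(P)$. Every $P$ meets a selected track whose $a$-value is at least as large. Every selected track meets total weight at most $r+\Delta$. Hence the selected tracks have reward at least $\sum_P\lambda_Pa(P)/(r+\Delta)$.

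Blocks whose indices are congruent modulo $\lceil\Delta/r\rceil+1$ have disjoint windows. Taking the best residue class bounds the gap by
$$(r+\Delta)(\lceil\Delta/r\rceil+1)\le4\Delta\lceil\Delta/r\rceil.\qquad∎$$

### A.2 Proofs for Section 5

**Proof of Proposition 2.** A violated constraint is a certificate, so the problem is in NP. For hardness, let $F$ be a $k$-partite graph with classes $U_1,\dots,U_k$ and $m\ge\binom k2\ge1$ edges. Deciding whether $F$ has a $k$-clique is NP-complete.

Take frames $\{v\},U_1,\dots,U_k,\{w\}$, all forward base edges, and the single lifted edge $vw$. Let $\eta=1/(2m)$. Define $x,y$ by adding up the following flows:

- $\eta$ units along $(s,i,j,t)$ for every edge $ij$ of $F$, where $i$ is the earlier end;
- $\eta\deg(i)$ units along $(s,v,i,w,t)$ for every vertex $i$ of $F$.

Put $y'_{vw}=\eta(\binom k2-1)$. All values lie in $[0,1]$, and $x_v=x_w=1$.

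The flows of the second kind carry one unit from $v$ to $w$. So the right sides of (2) and of its reversal are at least $1$. Inequality (3) and its reversal are identities, as is (1) when $P$ is the lifted edge. Under flow conservation, (1) equals its own reversal.

It remains to consider (1) for a base path with interior $I$. Here $I$ can be any set with at most one vertex per class. The flow of an edge of $F$ leaves the path once if the edge touches $I$, and otherwise never. Thus the right side of (1) is
$$\eta\sum_{i\in I}\deg(i)-\eta\,|\{\text{edges of $F$ touching }I\}|=\eta\,|E(F[I])|.$$
It exceeds $y'_{vw}$ exactly if $I$ is a $k$-clique. ∎

**Proof of Proposition 3.** A solution extends to the new variables by letting $y^\pi$ consist of its tracks that obey $\pi$. There are $O(n^4)$ patterns and $O(n^2)$ base edges, which gives the size. Since $Q_1$ is symmetric under time reversal, it suffices to derive (1)–(3).

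Fix $vw$ and $P$, and let $\pi$ be a pattern on a subset of $\{v,w\}$. For a lifted edge $ij$, let $y'^{\pi}_{ij}$ be the value of the flow of the pattern "$\pi$, and contains $i$ and $j$", or zero if this is contradictory. By the splitting equations, $y^\pi$ has a decomposition in which the tracks containing $i$ and $j$ have total weight $y'^{\pi}_{ij}$. For $i,j\in P_V$ define
$$\mathrm{out}^\pi(i)=\sum_{k\notin P_V}y^\pi_{ik}-\sum_{j:\,ij\in P_{E'}}(y'^{\pi}_{ij}-y^\pi_{ij}),$$
$$\mathrm{in}^\pi(j)=\sum_{k\notin P_V}y^\pi_{kj}-\sum_{i:\,ij\in P_{E'}}(y'^{\pi}_{ij}-y^\pi_{ij}).$$
Define $\mathrm{out}^\pi_w(i)$ like $\mathrm{out}^\pi(i)$, with the first sum restricted to $k\leadsto w$.

Let $ij\in P_{E'}$. A track that contains $i$ and $j$ but not the base edge $ij$ leaves $i$, and enters $j$, through nodes in frames strictly between them. Such nodes lie outside $P_V$ and reach $w$. Hence all three quantities are nonnegative.

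They are also additive when a pattern is split. So each is at most its value for the empty pattern. Finally, flow conservation gives
$$\mathrm{in}^\pi(v)\le\sum_{j\in P_V}\mathrm{in}^\pi(j)=\sum_{i\in P_V}\mathrm{out}^\pi(i).\tag{6}$$

For (1), take $\pi=$ "contains $v$". Then $\mathrm{in}^\pi(v)=x_v$ and $\mathrm{out}^\pi(w)=y'_{vw}$. So (6) gives $x_v\le y'_{vw}+\sum_{i\ne w}\mathrm{out}^\emptyset(i)$, which is (1).

For (2) and (3), take $\pi=$ "contains $v$ and $w$". Then $\mathrm{in}^\pi(v)=y'_{vw}$. All nodes of $P$ precede $w$, so $\mathrm{out}^\pi(i)=\mathrm{out}^\pi_w(i)\le\mathrm{out}^\emptyset_w(i)$. Now (6) gives (2). Bounding the last term instead by $\mathrm{out}^\pi(u)=y'^{\pi}_{uw}\le y'_{uw}$ gives (3). ∎

### A.3 Proofs for Section 6

#### Two cited results

The *psd rank* of a nonnegative matrix is the least order of positive semidefinite matrices $X_a,Y_\xi$ such that its entries are $\operatorname{tr}(X_aY_\xi)$. A random bit string is *$\tau$-wise uniform* if every set of at most $\tau$ of its bits is uniformly distributed. The *degree* of a real function of bits is that of its multilinear polynomial.

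**Fact A** (Yannakakis, 1991; Gouveia et al., 2013; Braun et al., 2019). *Let $Q$ be a semidefinite relaxation of size $\sigma$. A matrix whose rows are affine functions nonnegative on $Q$, evaluated at solutions, has psd rank at most $\sigma+1$.*

**Fact B** (Pelleriti and Pokutta, 2026, Main Theorem 1 with $\rho^2=3/4$). *There is an absolute constant $\kappa\in(0,1]$ with the following property. Let $\tau\ge2$ be even. Let $a$ and $\xi$ be uniform on finite sets, and let $\varphi(a),\psi(\xi)\in\mathbb F_2^m$ both be $\tau$-wise uniform. Let $F_\xi:\mathbb F_2^m\to\mathbb R$ have degree at most $\tau/2$, with $F_\xi(\varphi(a))\in[0,1]$ for all $a,\xi$. Let $\nu$ have independent bits, each equal to $1$ with probability $1/8$. If*
$$\mathbb E_{\xi,\nu}\,F_\xi(\psi(\xi)+\nu)\le-\delta<0,$$
*then the square of the psd rank of $(F_\xi(\varphi(a)))_{a,\xi}$ is at least $\kappa\delta\,2^{\kappa\tau}$.*

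We also use the standard tail bound for a sum $X$ of independent indicators with mean at most $\mu$:
$$\Pr[X\ge j]\le\mu^j/j!\le(3\mu/j)^j\qquad\text{for integers }j\ge1.\tag{7}$$

#### Parameters

Let $D$ be the power of two with $\Delta^2\le D<2\Delta^2$. Put
$$\ell_0=16\log D,\quad R=2^{2\ell_0}=D^{32},\quad d=\Big\lfloor\frac{\Delta}{20\ell_0}\Big\rfloor,\quad L=\Big\lfloor\frac\Delta4\Big\rfloor,\quad k=\Big\lceil\frac{20r}\kappa\Big\rceil.$$
Choose $\Delta_0$ so that $d\ge1$ for all $\Delta\ge\Delta_0$. Then $d=\Theta(\Delta/\log\Delta)$.

Let $\ell$ be any multiple of $16$ with $\ell\ge C\log\Delta$, where $C$ is a sufficiently large absolute constant. In particular $\ell\ge\ell_0$. Put
$$\tau=k^2\ell/4,\qquad h=6D^{17}\tau,\qquad M=hdR^2,\qquad N=hM.$$

#### Label systems

A *label system of type $(k',\ell')$* is a bipartite multigraph with a linear map $A_{e,u}:\mathbb F_2^{k'\ell'}\to\mathbb F_2^{\ell'}$ for each edge $e$ and each end $u$ of $e$. Labels $\alpha,\beta$ at the ends of $e=uw$ give the *word*
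$$\psi_e(\alpha,\beta)=A_{e,u}\alpha+A_{e,w}\beta.$$
For a labeling $\xi$ of all vertices, $\psi(\xi)$ is the concatenation of the words $\psi_e(\xi)$ of all edges. The system is *$\tau$-uniform* if $\psi(\xi)$ is $\tau$-wise uniform for uniform $\xi$.

Two words are *close* if they differ in at most a quarter of their bits. For a string $z=(z_e)_e$, let $\operatorname{val}(z)$ be the maximum, over labelings $\xi$, of the number of edges with $z_e$ close to $\psi_e(\xi)$. By linearity, $\operatorname{val}$ is constant on translates of the image of $\psi$.

**Lemma 1.** *There are two $\tau$-uniform label systems, each with a distinguished string, as follows.*

*(a) The dense system $\psi^1$ has type $(k,\ell)$ and graph $K_{L,L}$, and $\operatorname{val}(z_*^1)\le64kL$.*

*(b) The sparse system $\psi^0$ has type $(2,\ell_0)$ and a $D$-regular multigraph $H$ with $h$ vertices per side, and $\operatorname{val}(z_*^0)\le128h$.*

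*Proof.* Call a nonzero string $\lambda=(\lambda_e)_e$ a *dependency* if $\sum_{e\ni u}A_{e,u}^\top\lambda_e=0$ at every vertex $u$. A system is $\tau$-uniform exactly if it has no dependency of Hamming weight at most $\tau$. We say that $\lambda$ *touches* the ends of the edges with $\lambda_e\ne0$.

*Uniformity in (a).* Choose all maps independently and uniformly. A string that touches $p$ vertices is a dependency with probability $2^{-k\ell p}$. Given these vertices, it is supported on $b\le p^2\ell/4$ bit positions.

The number of strings of length $b$ and weight at most $\tau$ is at most $2^{2\sqrt{\tau b}}\le2^{k\ell p/2}$. For $\tau\le b/2$, this holds because the binary entropy of $x$ is at most $2\sqrt x$. For $\tau>b/2$, it is trivial. So the expected number of dependencies of weight at most $\tau$ is at most $\sum_{p\ge1}(2L\cdot2^{-k\ell/2})^p<1$.

*Uniformity in (b).* Take $Dh$ edges. Assign their left ends and their right ends by two independent uniform $D$-to-one maps. Choose every $A_{e,u}$ independently and uniformly among the surjective maps. For $\lambda_e\ne0$, the vector $A_{e,u}^\top\lambda_e$ is then uniform among the $R-1$ nonzero vectors.

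Let $\lambda$ be nonzero on $f\le\tau$ edges. It touches exactly $p$ vertices with probability at most $\binom{2h}p(p/h)^{2f}$. In a dependency, every touched vertex lies on at least two of these edges, so $p\le f$. Given the graph, $\lambda$ is a dependency with probability at most $(2/R)^p$.

Put $B=3D\,2^{\ell_0}=3D^{17}$, so that $h=2B\tau$. We use $\binom{Dh}f\le(3Dh/p)^f$ and $\binom{2h}p\le(6h/p)^p$. The expected number of dependencies with parameters $p\le f\le\tau$ is at most
$$\binom{Dh}f2^{\ell_0f}\binom{2h}p\Big(\frac ph\Big)^{2f}\Big(\frac2R\Big)^p\le\Big(\frac{Bp}h\Big)^{f-p}\Big(\frac{12B}R\Big)^p\le2^{-(f-p)}4^{-p}.$$
The sum over $f\ge p\ge1$ is at most $2/3$.

*The distinguished strings.* Each system has some type $(k',\ell')$, some number $p$ of vertices, and at most $p\,2^{\ell'/16}$ edges. Choose $z$ uniformly. By Hoeffding's inequality, a uniform word is close to a given word with probability at most $2^{-\ell'/8}$.

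For a fixed labeling, the expected number of close edges is thus at most $p\,2^{-\ell'/16}$. By (7), at least $32k'p$ edges are close with probability at most $2^{-2k'\ell'p}$. There are only $2^{k'\ell'p}$ labelings, so some $z$ has $\operatorname{val}(z)\le32k'p$. This is $64kL$ in (a) and $128h$ in (b). ∎

#### Switches

**Lemma 2.** *There is a digraph, called a switch, with $4d\ell_0+1$ layers of at most $Rd$ nodes each and edges only from each layer to the next. Its first layer consists of inputs $(\alpha,i)$ and its last layer of outputs $(\alpha,i)$, for labels $\alpha\in\mathbb F_2^{2\ell_0}$ and slots $i\in\{1,\dots,d\}$. Call a path from input $(\alpha,i)$ to output $(\alpha,i)$ an $(\alpha,i)$-path. Then:*

*(a) For each $\alpha$ there are node-disjoint $(\alpha,i)$-paths, $i=1,\dots,d$.*

*(b) For $\alpha\ne\beta$, every $(\alpha,i)$-path meets every $(\beta,j)$-path.*

*Proof.* A *funnel* has layers $0,\dots,d$. Layer $j$ has nodes $1,\dots,2d-j$, ordered from left to right. Node $p$ has edges to nodes $p-1$ and $p$ of the next layer, where these exist. The left half of layer $0$ reaches layer $d$ by disjoint paths that keep their numbers. The right half does so by paths whose numbers decrease in every step.

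Arrange funnels in a complete binary tree of depth $\log R$. The last layers of two neighboring funnels form the first layer of their parent. This merges $R$ groups of $d$ inputs into one group in $d\log R=2d\ell_0$ steps. Append the time-reversed graph, which expands this group into $R$ groups of $d$ outputs.

Assign the labels to the input groups in any order, and to the output groups in the opposite order. Slots are positions within a group. Every input group can be linked to every output group by $d$ disjoint paths that preserve slots. This proves (a).

No two edges between consecutive layers cross. So two node-disjoint paths keep their left-to-right order through all layers. The paths in (b) start and end in opposite orders, and therefore meet. ∎

#### Connections

For each vertex of $H$, take $M$ switches, called its copies. This gives $N$ left and $N$ right switches. A *connection* is a tuple $(e,g,g',\alpha,\beta,i)$. Here $e$ is an edge of $H$, the switches $g,g'$ are copies of its left and right end, $\alpha,\beta$ are labels, and $i$ is a slot.

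The connection is *good* for a string $z^0$ if $z^0_e$ is close to $\psi^0_e(\alpha,\beta)$. It *agrees* with a labeling $\zeta$ of the switches if $\zeta(g)=\alpha$ and $\zeta(g')=\beta$. A labeling of $H$ also labels the switches, by giving each copy the label of its vertex.

**Lemma 3.** *There is a set $\mathcal C$ of connections with the following properties.*

*(a) No two connections have the same pair $(g,g')$.*

*(b) For every $z^0\in z^0_*+\operatorname{im}\psi^0$ and every labeling $\zeta$ of the switches, at most $200N$ connections are good for $z^0$ and agree with $\zeta$.*

*(c) For every labeling $\xi^0$ of $H$ there is a set $S(\xi^0)\subseteq\mathcal C$ of connections agreeing with $\xi^0$, no two of which use the same slot of the same switch. Moreover, $\mathbb E_{\xi^0}|S(\xi^0)|\ge Nd/32$.*

*Proof.* Draw $J=NdR^2/8$ connections independently and uniformly. Let $\mathcal C$ consist of the samples whose pair $(g,g')$ occurs in no other sample. Then (a) holds.

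Fix $z^0$ and $\zeta$. Picking a random copy of each vertex turns $\zeta$ into a labeling of $H$. By Lemma 1, at most $128h$ of the $Dh$ edges are close under any such labeling. So a sample is good and agrees with $\zeta$ with probability at most $128/(DR^2)$. The expected number of such samples is at most $16Nd/D\le16N/\sqrt D$.

By (7), this number reaches $200N$ with probability at most $D^{-100N}$. There are at most $R^{2h+2N}\le R^{3N}=D^{96N}$ pairs $(z^0,\zeta)$. Hence (b) fails with probability at most $D^{-4N}$.

Let $S(\xi^0)$ consist of the samples in $\mathcal C$ that agree with $\xi^0$ and share no slot of a switch with another agreeing sample. A sample agrees with probability $R^{-2}$. Since $H$ is regular, the left and the right switch of a sample are each uniform. So an agreeing sample is excluded with probability at most
$$\frac J{M^2}+\frac{2J}{R^2Nd}=\frac18+\frac14<\frac12.$$
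Thus $|S(\xi^0)|$ has expectation at least $Nd/16$ for every $\xi^0$. It never exceeds $Nd$. Its average over $\xi^0$ is therefore at least $Nd/32$ with probability at least $1/32$. Since $1/32>D^{-4N}$, some outcome satisfies both (b) and (c). ∎

#### The tracking graph

The frames are, in order: $L$ early frames, the layers of the left switches, the layers of the right switches, and $L$ late frames. Their number is $2L+8d\ell_0+2\le\Delta$.

- Every input of a left switch gets a private *fan*. The fan has a node $(j,\gamma)$ in early frame $j$ for every $j\le L$ and $\gamma\in\mathbb F_2^{k\ell}$. It contains all edges between its consecutive frames, and all edges from its last frame to the input.
- Every output of a right switch gets a time-reversed private fan, with nodes $(j',\gamma')$ in the late frames.
- A connection $(e,g,g',\alpha,\beta,i)\in\mathcal C$ contributes one base edge, its *bridge*, from output $(\alpha,i)$ of $g$ to input $(\beta,i)$ of $g'$.
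- It also contributes all lifted edges from the fan of input $(\alpha,i)$ of $g$ to the fan of output $(\beta,i)$ of $g'$.

Finally, add the edges at $s$ and $t$. By Lemma 3(a), every lifted edge belongs to exactly one connection.

Each frame has at most $NRd\,2^{k\ell}$ nodes, and $NRd\le\Delta^{O(1)}(k\ell)^4$. For $C$ large enough, this gives
$$2^{k\ell}\le n\le2^{2k\ell}.\tag{8}$$

Let $z=(z^0,z^1)$ be a pair of strings for the sparse and the dense system. It defines costs as follows. A lifted edge from $(j,\gamma)$ to $(j',\gamma')$ has cost $-1$ if its connection is good for $z^0$ and $z^1_{jj'}$ is close to $\psi^1_{jj'}(\gamma,\gamma')$. All other costs are zero.

For a pair of labelings $\xi=(\xi^0,\xi^1)$, write $\psi(\xi)=(\psi^0(\xi^0),\psi^1(\xi^1))$. For a second pair $a$, put $\varphi(a)=(z^0_*,z^1_*)+\psi(a)$. Both $\psi$ and $\varphi$ are $\tau$-wise uniform, since their two parts are independent and $\tau$-wise uniform. Set
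$$\theta=\min\{L^2,\,64kL\}.$$

**Lemma 4.** *Under the costs of any string $\varphi(a)$, every track has reward at most $\theta$, and a track with positive reward uses a bridge. Every solution has reward at most $200N\theta$.*

*Proof.* A track meets at most one early fan and one late fan. If its reward is positive, these are the fans of a good connection $(e,g,g',\alpha,\beta,i)$. The fan nodes of the track form a partial labeling of $K_{L,L}$. So its reward is at most $\operatorname{val}(z^1_*)\le\theta$.

The track passes through input $(\alpha,i)$ of $g$ and output $(\beta,i)$ of $g'$. Between them it must use an edge from $g$ to $g'$. By Lemma 3(a), the bridge of its connection is the only one. Hence the track contains an $(\alpha,i)$-path in $g$ and a $(\beta,i)$-path in $g'$.

By Lemma 2(b), all rewarded tracks of a solution that cross one switch use the same label there. Their connections are therefore distinct, good, and in agreement with one labeling of the switches. By Lemma 3(b), there are at most $200N$ of them. ∎

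**Lemma 5.** *For each $\xi$ there is a solution $p_\xi$, independent of the costs, that uses exactly $|S(\xi^0)|$ bridges. Its reward $W_\xi(z)\ge0$ has degree at most $\tau/2$ in $z$, and*
$$\mathbb E_\nu\,W_\xi(\psi(\xi)+\nu)\ge|S(\xi^0)|\,L^2/4.$$

*Proof.* Take one track for each connection in $S(\xi^0)$. In the two fans, it follows the labels $\xi^1$. In between, it uses the paths of Lemma 2(a) and its bridge. Connections of $S(\xi^0)$ at a common switch have equal labels and different slots there. So the tracks are disjoint.

The track of a connection with edge $e$ has reward
$$\sum_{j,j'\le L}\mathbf 1\big[z^0_e\text{ is close to }\psi^0_e(\xi^0)\big]\cdot\mathbf 1\big[z^1_{jj'}\text{ is close to }\psi^1_{jj'}(\xi^1)\big].$$
Each summand depends on $\ell_0+\ell\le2\ell\le\tau/2$ bits. By Markov's inequality, the noise changes more than a quarter of a word with probability at most $1/2$. The two words receive independent noise. So each summand has expectation at least $1/4$ at $z=\psi(\xi)+\nu$. ∎

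#### The lower bounds

Let $Q$ be a semidefinite relaxation of size $n^r$. By (8), $(n^r+1)^2\le4\cdot2^{4rk\ell}$. By the choice of $k$, $\kappa\tau\ge5rk\ell$. For $C$ large enough we have $2^\ell>128/\kappa$, and therefore
$$(n^r+1)^2<\frac{\kappa}{32}\,2^{\kappa\tau}.\tag{9}$$

**Proof of Theorem 2.** Put $U=NdL^2/256$. Suppose that, for every $a$, the reward defined by $\varphi(a)$ is at most $U$ on $Q$. Set
$$F_\xi(z)=1-W_\xi(z)/U.$$
Since $p_\xi\in Q$, the entries $F_\xi(\varphi(a))$ lie in $[0,1]$. By Fact A, their matrix has psd rank at most $n^r+1$. Lemmas 5 and 3(c) give
$$\mathbb E_{\xi,\nu}F_\xi(\psi(\xi)+\nu)\le1-\frac{NdL^2}{128\,U}=-1.$$
Fact B now contradicts (9).

So for some $a$, the set $Q$ contains a point of reward greater than $U$. By Lemma 4, the gap is at least
$$\frac U{200N\theta}=\frac d{51200}\max\Big\{1,\frac L{64k}\Big\}=\Omega\Big(\frac{\Delta\lceil\Delta/r\rceil}{\log\Delta}\Big),$$
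because $d=\Theta(\Delta/\log\Delta)$, $L=\Theta(\Delta)$ and $k=\Theta(r)$. By (8), $n$ grows without bound with $\ell$. ∎

**Proof of Theorem 3.** For small enough $\varepsilon$, the condition $r\le\varepsilon\Delta$ implies $L\ge512k$, and hence $L^2\ge8\theta$. Modify the costs of each string by giving every bridge cost $\theta$. By Lemma 4, no track has negative cost for any string $\varphi(a)$. So the empty solution is optimal, with cost $0$.

Suppose that, for every $a$, the modified cost of $\varphi(a)$ is nonnegative on $Q$. Set
$$F_\xi(z)=\frac{\theta\,|S(\xi^0)|-W_\xi(z)}{\theta Nd}.$$
This is the scaled cost of $p_\xi$. Since $|S(\xi^0)|\le Nd$, the entries $F_\xi(\varphi(a))$ lie in $[0,1]$. By Fact A, their matrix has psd rank at most $n^r+1$. Lemmas 5 and 3(c) give
$$\mathbb E_{\xi,\nu}F_\xi(\psi(\xi)+\nu)\le\frac{\theta-L^2/4}{\theta}\cdot\frac{\mathbb E|S(\xi^0)|}{Nd}\le-\frac1{32}.$$
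Again Fact B contradicts (9). ∎

**Proof of Corollary 1.** By Proposition 3, $Q\cap Q_0$ contains the relaxation $Q\cap Q_1$. The latter has size $n^r+O(n^6)\le n^{r+6}$ for large $n$. Apply Theorems 2 and 3 with $r+6\le7r$ in place of $r$, and replace $\varepsilon$ by $\varepsilon/7$. ∎
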